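\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}

\title{Exact convergence rates of Free Knot Splines on moving meshes in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multivariate free knot splines (FKS), obtained by moving the nodes of a given mesh while keeping its connectivity. We show that they attain exactly the optimal order of nonlinear approximation. Let a box in $\R^d$, $d\ge2$, carry any quasi-uniform triangulation with $N$ elements, and let $\Omega$ be a Lipschitz domain compactly contained in the box. Suppose that $u$ has Sobolev or Besov smoothness $s$ in $L^q(\Omega)$, where $s-k>d(1/q-1/p)$, $k\in\{0,1\}$, $1\le p<\infty$ and $q\le p$. Then the nodes can be moved, without tangling, so that continuous piecewise polynomials of sufficient degree approximate $u$ in $W^{k,p}(\Omega)$ with error $O(N^{-(s-k)/d})$. There is no logarithmic or other loss, no triangulations with $N$ elements give a better order on these classes, and any prescribed moment of the aspect ratio stays bounded. The proof rests on an equidistribution theorem which controls the diameters of the elements as well as their volumes. It combines a Monge--Amp\`ere equation with random folding of the mesh. We also find where fixed connectivity does cost accuracy. For uniform grids fitted to the faces of a cube we determine the exact order on Sobolev classes in $W^{1,p}$, $p>d-1$, and it is worse by a power of $N$ when $q<p$. A power of $N$ is also lost on the critical embedding line in $W^{1,p}$, $p>d$.
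\end{abstract}

\section{Introduction}

\subsection{Overview}

A piecewise polynomial approximation of a target function $u$ can be adapted in two ways. We can subdivide elements ($h$-adaptivity), or we can move the nodes of a mesh whose connectivity is fixed ($r$-adaptivity). In one dimension every mesh can be reached by moving knots, and the result is a {\em free knot spline} (FKS). Appella, Arridge, Budd, Deveney and Kreusser \cite{AABDK} use the equidistribution principle to train univariate FKS, and the equivalent shallow ReLU networks, to their theoretical accuracy. They propose the extension to higher dimensions as future work, with moving meshes as the counterpart of the FKS.

In higher dimensions a question arises before that of training: {\em is the optimal accuracy available at all?} When $d\ge2$ most meshes cannot be reached from a uniform one by moving nodes. In this paper we answer the question for Sobolev and Besov classes.

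\subsubsection{Classical adaptive approximation}

Birman and Solomyak \cite{BS} showed that adaptive subdivision into $N$ cubes approximates $u\in W^{s,q}$ in $L^p$ with error $O(N^{-s/d})$ whenever the embedding into $L^p$ is compact. A uniform mesh achieves this only for $q\ge p$. The corresponding theory for conforming finite elements, Besov spaces and the energy norm is given in \cite{BDDP,GM}. In one dimension the FKS attains the optimal order even on the critical embedding line \cite{DeVore}. For a fixed smooth target there are also precise asymptotic estimates for anisotropic meshes, such as those in \cite{CSX}. All of these multivariate constructions are free to choose the connectivity.

\subsubsection{Free knot splines and moving meshes}

Moving mesh methods, surveyed in \cite{BHR,HR}, extend the equidistribution principle of de Boor \cite{deBoor}. Their error estimates assume that the mesh satisfies equidistribution and alignment conditions. Optimal transport gives an equidistributing map \cite{BW}, but this prescribes only the {\em volumes} of the elements, and the error depends on their {\em diameters}. Optimal rates are known for particular singularities, for which a grading can be written down \cite{BKP}. Recent work analyses $r$-refinement in one dimension \cite{Herbert}, and reports a loss of order for tensor product knots at a corner \cite{CPM}. We have not found a published result giving the optimal order with fixed connectivity on a class with $q<p$ and $d\ge2$.

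To see the difficulty, take a uniform grid with $n^d$ cells, and a target which oscillates in every direction at a scale $t\ll1/n$ inside a flat layer of thickness $t$. The layer needs $t^{1-d}$ elements, whereas a grid plane has only $n^{d-1}$. It is not enough to push grid planes into the layer. They must be folded, and for a general target this must happen on many scales.

\subsubsection{Stretching small sets}

The inverse of the mesh map must stretch the set on which $u$ is rough. The closest earlier work is that of Fischer and Kneuss \cite{FK}. They enlarge the {\em area} of a small planar set by a bi-Lipschitz map, using the covering theorem of Alberti, Cs\"ornyei and Preiss \cite{ACP}, and iterate over level sets to solve a Jacobian inequality. We adopt this idea of iteration. However, we need to stretch in {\em all directions}, in any dimension, and with almost no waste of volume. For related results on Lipschitz maps and small sets in higher dimensions see \cite{DPR,DMM,Gaspar}. Our folds are corrugations of the kind used in convex integration, going back to Nash \cite{Nash}.

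\subsection{Contributions}

We prove that any quasi-uniform mesh of a box can be moved so as to equidistribute an arbitrary finite measure which is not concentrated near the boundary (Theorem \ref{thm:equi}). The mass is measured on a {\em ball} around each element. Equidistribution holds in the sense of arbitrarily high moments, with smaller elements allowed a larger share.

We deduce that, on a domain $\Omega$ compactly contained in the box, the FKS has worst case error of exact order
\[
N^{-(s-k)/d}\quad\text{in } W^{k,p}(\Omega),\qquad k\in\{0,1\},\quad 1\le p<\infty,\quad q\le p,\quad s-k>d(1/q-1/p),
\]
on Sobolev and Besov balls, provided that the polynomial degree is large enough (Theorem \ref{thm:rate}). This includes the $L^2$ loss and the energy norm. The elements have straight sides, and the volume average of any prescribed power of their aspect ratio is bounded independently of $N$ and $u$. The knots may lie outside $\Omega$, just as the breakpoints of a ReLU network may.

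We then show that neither the freedom to leave $\Omega$ nor the strict inequality can be dropped in general. For a uniform grid fitted to the faces of a cube, the exact order on Sobolev balls in $W^{1,p}$, $d-1<p<\infty$, is
\[
N^{-[\,s-1-(d-1)(1/q-1/p)\,]/d}
\]
(Theorem \ref{thm:fitted}). On the critical line $s-1=d(1/q-1/p)$ with $d<p<\infty$, the order is no better than $N^{-(s-1)/d^2}$ (Theorem \ref{thm:critical}).

\subsection{Outline}

In Section \ref{sec:def} we define the multivariate FKS and collect standard tools. In Section \ref{sec:fields} we construct two displacement fields, and in Section \ref{sec:stretch} we combine them to stretch a sparse set. Section \ref{sec:equi} proves the equidistribution theorem and Section \ref{sec:rate} the convergence rate. Fitted meshes and the critical line are treated in Section \ref{sec:limits}, and we conclude in Section \ref{sec:conc}.

\section{Free knot splines on moving meshes as nonlinear function approximators}\label{sec:def}

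\subsection{Moving meshes}

Let $d\ge2$, let $Q\subset\R^d$ be an open box, and let $\cT$ be a conforming triangulation of $Q$ with $N$ simplices. We set $n=N^{1/d}$. We assume that $\cT$ is {\em quasi-uniform}, so that every simplex has diameter at most $\sigma/n$ and inradius at least $1/(\sigma n)$. We fix a degree $\ell\ge1$.

\begin{definition}[Moving mesh and FKS]
A \emph{moving mesh} is the image of $\cT$ under a homeomorphism of $\overline Q$ onto itself which is affine on each simplex. An \emph{FKS} is a continuous function which is a polynomial of degree at most $\ell$ on each element of some moving mesh. The set of all FKS is denoted by $\Sigma(\cT)$.
\end{definition}

For an element $\tau$ we write $h_\tau$ for its diameter, $\kappa_\tau$ for the ratio of $h_\tau$ to the inradius, and $B_\tau$ for the ball of radius $2h_\tau$ about the barycentre. Constants $c,C>0$ may change from line to line. They never depend on $N$, on the target, or on the sets and measures in the lemmas. Matrices carry the operator norm.

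\subsection{Target functions}

We assume that
\begin{equation}\label{eq:range}
k\in\{0,1\},\qquad 1\le p<\infty,\qquad 0<q\le p,\qquad s-k>d(1/q-1/p).
\end{equation}
We let $Y$ denote either the Sobolev space $W^{s,q}$, with $q\ge1$ and integer $s\le\ell+1$, or the Besov space $B^s_{q,q}$ with $s<\ell+1$. Functions in $Y$ on a bounded Lipschitz domain extend boundedly to $\R^d$ \cite{Stein,DS}. With $u\in Y(\R^d)$ we associate the measure $\mu$ which has density, respectively,
\[
|D^su(x)|^q\qquad\text{or}\qquad \int_{\R^d}|\Delta_z^{\ell+1}u(x)|^q\,|z|^{-sq-d}\,dz .
\]
Its mass is at most $C\|u\|_Y^q$. Whitney's inequality, the embedding theorem on the unit ball and scaling (see \cite{DS,GM}) give, for each ball $B$ of radius $t$, a polynomial $u_B$ of degree at most $\ell$ with
\begin{equation}\label{eq:local}
t^{-k}\|u-u_B\|_{L^p(B)}+\|D^k(u-u_B)\|_{L^p(B)}\le C\,t^{\,s-k+d/p-d/q}\,\mu(B)^{1/q}.
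\end{equation}
If $s>d/q$ we also have $\|u-u_B\|_{L^\infty(B)}\le Ct^{s-d/q}\mu(B)^{1/q}$.

\subsection{Sparse sets and length scales}

Let $\cM\mu(x)=\sup_{t>0}\mu(B(x,t))/|B(x,t)|$ be the maximal function. For a bounded open set $U$ we put $\delta_U=\dist(\cdot,\R^d\setminus U)$.

\begin{definition}[Sparse set]
An open set $E$ is \emph{$\varepsilon$-sparse in $U$} if $\cM1_E\le\varepsilon$ outside $U$.
\end{definition}

For $\varepsilon<1$ this implies $E\subset U$. Comparison with a ball centred at the nearest point outside $U$ then gives
\begin{equation}\label{eq:sparse}
|E\cap B(x,\delta_U(x))|\le C\varepsilon\,\delta_U(x)^d,\qquad \delta_E\le2\varepsilon^{1/d}\delta_U .
\end{equation}
We also use the following standard fact:
\begin{equation}\label{eq:level}
\text{if }\cM\mu\le\lambda\text{ outside }U,\text{ then }\{\cM\mu>\lambda'\}\text{ is }(C\lambda/\lambda')\text{-sparse in }U .
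\end{equation}
Indeed, we may suppose that $\lambda'>2^d\lambda$. If $z\notin U$ and $x\in B(z,t)$, then only balls about $x$ of radius less than $t$ can have an average above $\lambda'$. So we can apply the weak type $(1,1)$ inequality to $\mu$ restricted to $B(z,2t)$.

For compact $F\subset U$ and $0<t<1$ we define a compact neighbourhood of $F$ in $U$, and a positive Lipschitz length scale, by
\[
\cN_t(F,U)=\{x:\dist(x,F)\le t\,\delta_U(x)\},\qquad r_{F,U}=\dist(\cdot,F)+\delta_U ,
\]
and we abbreviate $\cN=\cN_{1/10}$. All constructions are trivial if $F$ is empty. A smooth map $f$ is {\em $r$-smooth} if $|D^if|\le C_i\,r^{1-i}$ for all $i\ge1$. We call the $C_i$ its {\em bounds}.

We use Whitney partitions of unity, and the cut-off functions made from them, in the form given in \cite[Chapter VI]{Stein}. In particular a Lipschitz function $r$ has, where it is positive, a {\em regularisation} $\rho$. This is an $r$-smooth function with $cr\le\rho\le r$, with constants depending only on $d$ and the Lipschitz constant. The {\em support} of a diffeomorphism is the closure of the set of points that it moves.

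\section{Finding displacement fields by equidistribution and by folding}\label{sec:fields}

\subsection{A Monge--Amp\`ere potential}

We first find a small monotone displacement which stretches a small set, at each of its points, in at least one direction. We do this by equidistributing a monitor function which is evaluated at the displaced point. The lemma is in the spirit of the Aleksandrov--Bakelman--Pucci estimate and of \cite{DPR}, and we make no claim that it is new in itself.

\begin{lemma}\label{lem:MA}
Let $S$ be a compact subset of the closed unit ball with $|S|<\varepsilon\le c$. There is a convex $\varphi\in C^{1,1}(\R^d)$ with $|\nabla\varphi|\le C\varepsilon^{1/d}$, $0\preceq D^2\varphi\preceq I$, and $\Delta\varphi\ge1/2$ almost everywhere on $S$.
\end{lemma}

\begin{proof}
Take a continuous $\omega$ with $1_S\le\omega\le1$ and $\int\omega\le\varepsilon$, and choose $a\le1$ with $|B(0,a)|=2\varepsilon$. Let $\mathcal K$ be the set of convex $a$-Lipschitz functions on $\overline{B(0,3)}$ which vanish at $0$. It is convex and compact in the uniform norm. For $\psi\in\mathcal K$ the map $\id+\nabla\psi$ does not decrease distances, so that $\int\omega(x+\nabla\psi(x))\,dx\le\varepsilon$. Hence there is a constant $c_\psi>0$ for which
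\[
f_\psi(x)=\omega(x+\nabla\psi(x))+c_\psi
\]
has integral $2\varepsilon$ over $B(0,3)$.

By Brenier's theorem there is a unique $\tilde\psi\in\mathcal K$ whose gradient transports $f_\psi\,dx$ to Lebesgue measure on $B(0,a)$. By McCann's theorem its Aleksandrov Hessian satisfies $\det D^2\tilde\psi=f_\psi$ almost everywhere \cite[Theorems 2.12 and 4.8]{Villani}. Uniform convergence in $\mathcal K$ implies almost everywhere convergence of gradients. So $\psi\mapsto f_\psi$ is continuous into $L^1$, and $\psi\mapsto\tilde\psi$ is continuous by compactness and uniqueness. Schauder's theorem gives a fixed point $\psi$, which we extend to a convex $a$-Lipschitz function on $\R^d$.

Let $\varphi(y)=\min_x\{\psi(x)+|x-y|^2/2\}$ be its Moreau envelope. Then $|\nabla\varphi|\le a$ and $0\preceq D^2\varphi\preceq I$, and the minimiser is $J(y)=y-\nabla\varphi(y)$. Note that $J(S)\subset B(0,3)$. Where $\det DJ(y)=0$, the matrix $D^2\varphi(y)$ has the eigenvalue $1$. By the area formula, for almost every other $y\in S$ the function $\psi$ is twice differentiable at $x=J(y)$ and satisfies the Monge--Amp\`ere equation there. Then $y=x+\nabla\psi(x)$, so $\det D^2\psi(x)\ge\omega(y)=1$. Therefore $DJ(y)=(I+D^2\psi(x))^{-1}$ has an eigenvalue at most $1/2$, and $D^2\varphi(y)$ has one at least $1/2$.
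\end{proof}

\subsection{Localised fields}

\begin{lemma}\label{lem:fields}
Let $0<\theta<1$, and let $F$ be a compact subset of a bounded open set $U$.
\begin{enumerate}
\item[(a)] There is $\varepsilon(\theta)>0$ with the following property. If $F\subset E$ and $E$ is $\varepsilon(\theta)$-sparse in $U$, there is an $r_{F,E}$-smooth field $V$ with $|DV-P|\le\theta$, where $P(x)$ is symmetric, $0\preceq P\preceq I$, and $\tr P\ge1/2$ on $F$.
\item[(b)] There is a random $r_{F,U}$-smooth field $\zeta$ with $|D\zeta-S|\le\theta$, where $S(x)$ is diagonal, $|S|\le1$, and $\mathbb P(S(x)^2\ne I)\le\theta$ for each $x\in F$.
\end{enumerate}
Both fields are supported in $\cN(F,U)$, are bounded by $\theta\delta_U$, and have bounds depending only on $d$ and $\theta$.
\end{lemma}

\begin{proof}
(a) Take a Whitney partition of unity $\{\chi_a\}$ on $U$, subordinate to balls $B(x_a,\delta_U(x_a)/1000)$. Keep only the balls which meet $\cN_{1/100}(F,U)$. For small $\varepsilon$ this set contains $\cN(F,E)$, by \eqref{eq:sparse}. In each ball apply Lemma \ref{lem:MA}, rescaled, to the part of $\cN(F,E)$ in its closure. By \eqref{eq:sparse} this gives $\varphi_a$ with $|\nabla\varphi_a|\le C\varepsilon^{1/d}\delta_U(x_a)$. Put
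\[
V_0=\sum_a\chi_a\nabla\varphi_a,\qquad P_0=\sum_a\chi_aD^2\varphi_a .
\]
Then $V_0$ is supported in $\cN_{1/20}(F,U)$, $|V_0|\le C\varepsilon^{1/d}\delta_U$ and $|DV_0-P_0|\le C\varepsilon^{1/d}$. Also $0\preceq P_0\preceq I$, and $\tr P_0\ge1/2$ almost everywhere on $\cN(F,E)$.

Let $\rho$ be a regularisation of $r_{F,E}$, and let $\phi\ge0$ be a mollifier supported in the unit ball. Set
\[
V(x)=\int V_0\big(x+c\theta\rho(x)z\big)\phi(z)\,dz ,
\]
and define $P$ from $P_0$ in the same way. The chain rule gives $|DV-P|\le C(c\theta+\varepsilon^{1/d})$. For $x\in F$ the average is taken within $\cN(F,E)$, so $\tr P(x)\ge1/2$. Since $r_{F,E}\le2\delta_U$ on $\cN(F,U)$, the claims on the size and support of $V$ hold for small $c$ and $\varepsilon$. Finally, $V_0$ is $C$-Lipschitz, so differentiating the kernel gives $|D^iV|\le C_{i,\theta}\,\rho^{1-i}$.

(b) Let $z$ be smooth and $1$-periodic with $|z'|\le1$. Let $\omega\in C_c^\infty(0,1)$ with $0\le\omega\le1$. We choose them so that $|z'|=1$ and $\omega=1$ outside subsets of $[0,1]$ of measure $\theta/(d+1)$. Let $\rho$ be a regularisation of $\delta_U$, and let $\chi$ be a Whitney cut-off which is $1$ on $F$ and supported in $\cN(F,U)$. For independent $a,b$ uniform on $[0,1]$ put
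\[
\zeta_i(x)=\chi(x)\sum_{l\in\mathbb Z}\omega\big(\log_2\rho(x)-l-a\big)\,\frac{2^l}{M}\,z\big(M2^{-l}x_i+b\big),\qquad i=1,\dots,d .
\]
At each $x$ at most one term is non-zero, and for that term $2^l$ is comparable to $\delta_U(x)$. Let $S_{ii}=\chi\omega z'$. Then $|\zeta|\le C_\theta\delta_U/M$ and $|D\zeta-S|\le C_\theta/M$, and it suffices to take $M$ large.
\end{proof}

\section{Stretching a sparse set in all directions}\label{sec:stretch}

\subsection{Overview}

The field $\zeta$ can fold space so that $d-1$ directions are stretched while volume is preserved. The field $V$ then opens up the remaining direction, unless its own direction of stretching happens to be badly aligned with the fold. We cannot exclude such an alignment, but we can try again at a smaller scale without spoiling an earlier success. This gives Lemma \ref{lem:basic}, which needs a very sparse set. Lemma \ref{lem:efficient} then reduces the sparsity needed for a stretch by $H$ to a multiple of $H^{-d}$, which is the order dictated by volume.

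\subsection{Folding and opening}

\begin{lemma}\label{lem:basic}
Given $\gamma\ge1$ and $0<\eta<1$, there are $K\ge2$, $L\ge1$ and $0<\varepsilon_*<1$ with the following property. Let $E$ be $\varepsilon_*$-sparse in $U$, let $F\subset E$ be compact, and let $\nu$ be a finite measure on $F$. Then there is a smooth diffeomorphism $\Psi$ of $\R^d$, supported in $\cN(F,U)$, with
\[
|\Psi-\id|\le\delta_U,\qquad|D\Psi|\le K,\qquad|(D\Psi)^{-1}|\le L,\qquad|D^2\Psi|\le L/r_{F,E},
\]
\[
\int_F\big(K|(D\Psi)^{-1}|\big)^\gamma\,d\nu\le K^\eta\,\nu(F).
\]
\end{lemma}

\begin{proof}
Put $m=\lceil4d\gamma^2/\eta\rceil$. Let $\lambda\ge4$ be large and put $t=\lambda^{-\eta/(4\gamma)}$. In this proof $c$ and $C$ do not depend on $\lambda$. We use sets
\[
U=E_0\supset E_1\supset\dots\supset E_m=E,\qquad E_i\ \text{ is }\varepsilon_i\text{-sparse in }E_{i-1},
\]
where the numbers $\varepsilon_i$ are chosen below and depend only on $d,m,\lambda,t$. Such sets exist if $\varepsilon_*$ is small enough. Indeed, by \eqref{eq:level} we can take $E_i=\{\cM1_E>b_i\}$ for $0<i<m$, with $b_{m-1}=\varepsilon_m$, $b_{i-1}=b_i\varepsilon_i/C$ and $\varepsilon_*=b_0$. We write $r_i=r_{F,E_i}$, so that $r_i\le r_{i-1}$. Let $\varsigma(A)$ denote the second smallest singular value of a matrix $A$.

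\smallskip\noindent{\em The fold.} Let $\zeta^0,S^0$ be given by Lemma \ref{lem:fields}(b) for $(F,U)$ with a small $\theta\le t^m$. Let $Z$ be the matrix with ones on the superdiagonal and zeros elsewhere, and put $\Psi_0=\id+\lambda Z\zeta^0$. Then $D\Psi_0$ is as close as we wish to $I+\lambda ZS^0$, which has determinant $1$. On the event $\mathcal G_x=\{S^0(x)^2=I\}$ the matrix $ZS^0(x)$ has $d-1$ singular values equal to $1$. So the following holds for $i=0$ and all $x$, where $a_i=2^{1+(d+1)i}$:
\begin{equation}\label{eq:inv}
|D\Psi_i|\le a_i\lambda,\qquad\det D\Psi_i\ge1/a_i,\qquad\varsigma(D\Psi_i(x))\ge\lambda/a_i\ \text{ on }\mathcal G_x .
\end{equation}

\smallskip\noindent{\em The trials.} Suppose that $\Psi_{i-1}$ satisfies \eqref{eq:inv}, and is $r_{i-1}$-smooth with bounds independent of the sets and of the random choices. Take a new independent field $\zeta$, with its matrix $S$, for $(F,E_{i-1})$ and some $\theta\le t$. Take an independent matrix $G$, uniformly distributed on $\{|G|\le1/2\}$. Take $V,P$ from Lemma \ref{lem:fields}(a) for $F\subset E_i\subset E_{i-1}$. Define
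\[
\Psi'=\Psi_{i-1}+D\Psi_{i-1}\,G\zeta,\qquad\Psi_i=\Psi'+c_i\lambda^{2-d}\cof(D\Psi')\,V ,
\]
where $\cof A=(\det A)A^{-T}$. The map $\Psi'$ is $r_{i-1}$-smooth and $\Psi_i$ is $r_i$-smooth. Write $A=D\Psi_{i-1}(x)$ and $A'=A(I+GS(x))$. Both fields are bounded by their respective $\theta$ times $r_{i-1}$, and so
\[
D\Psi_i(x)=A'+c_i\lambda^{2-d}\cof(A')P(x)+\text{error}.
\]
The error can be made uniformly as small as we wish, by choosing first the $\theta$ of $\zeta$ and then that of $V$. The latter choice fixes $\varepsilon_i$. We also make these choices so that the displacement at each stage, including the fold, is at most $\delta_U/(m+1)$.

Since $|\cof A'|\le|A'|^{d-1}$, we can fix $c_i>0$, depending only on $d$ and $i$, so that the second term has norm at most $\lambda/(8a_{i-1})$. The matrix $(A')^{-1}\cof A'$ is positive definite, and $\det(I+B_1B_2)\ge1+\tr(B_1B_2)$ for positive semidefinite $B_1,B_2$. Hence, for $b\ge0$,
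\[
\det\big(A'+b\cof(A')P\big)\ge\det A'+b\,\tr\big(\cof(A')P\cof(A')^T\big).
\]
Also $\det A'\ge2^{-d}\det A$ and $\varsigma(A')\ge\varsigma(A)/2$. With a small enough error we obtain \eqref{eq:inv} for $\Psi_i$, together with
\begin{equation}\label{eq:det}
\det D\Psi_i(x)\ge2^{-d-1}\det A+c\lambda^{2-d}|\cof(A')\mathbf n|^2\qquad(x\in F).
\end{equation}
Here $\mathbf n$ is a unit eigenvector of $P(x)$ with eigenvalue at least $1/(2d)$. It is not random.

\smallskip\noindent{\em The probability of success.} Fix $x\in F$. We say that trial $i$ succeeds if $|\cof(A')\mathbf n|\ge t|\cof A|$. There is a unit vector $\mathbf e$, depending only on $A$, for which
\[
|\cof(A')\mathbf n|\ge2^{-d}\,|\cof A|\;\big|\mathbf e\cdot(I+GS)^{-T}\mathbf n\big| .
\]
If $S^2=I$, then $GS$ has the same law as $G$, and $(I+GS)^{-T}$ has a bounded density with bounded support. So, conditionally on the earlier choices, the trial fails with probability at most $Ct$.

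On $\mathcal G_x$ we have $|\cof A|\ge\varsigma(A)^{d-1}\ge c\lambda^{d-1}$. By \eqref{eq:det}, $\mathcal G_x$ and a single success together imply that $\det D\Psi_m(x)\ge c\lambda^dt^2$. This therefore holds outside an event of probability $Ct^m$.

Put $K=a_m\lambda$ and $\Psi=\Psi_m$. Since $K|(D\Psi)^{-1}|\le K^d/\det D\Psi$, we find that
\[
\mathbb E\big(K|D\Psi(x)^{-1}|\big)^\gamma\le Ct^{-2\gamma}+C\lambda^{d\gamma}t^m\le C\lambda^{\eta/2}\le K^\eta
\]
for large $\lambda$. We integrate against $\nu$ and select a realisation which is no worse than the mean. The map $\Psi$ is a local diffeomorphism and is the identity outside a compact set. It is thus a covering of $\R^d$, and hence a diffeomorphism. The pointwise bounds follow from \eqref{eq:inv} and $r_m$-smoothness.
\end{proof}

\subsection{Stretching without waste of volume}

In the next lemma the measure is given on the image side. It will be carried by the nodes of the mesh which is about to be moved.

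\begin{lemma}\label{lem:efficient}
Given $\gamma\ge1$ and $0<\eta<1$, there are $0<c_0<1$ and arbitrarily large numbers $H$, each with a constant $L=L(H)$, such that the following holds. Let $E$ be $c_0H^{-d}$-sparse in $U$, let $F\subset E$ be compact, and let $\pi$ be a finite measure on $\R^d$. Then there is a smooth diffeomorphism $\Theta$, supported in $\cN(F,U)$, with
\[
|\Theta-\id|\le\delta_U/10,\qquad|D\Theta|\le H,\qquad|(D\Theta)^{-1}|\le L,\qquad|D^2\Theta|\le L/r_{F,E},
\]
\begin{equation}\label{eq:moment}
\int_{\Theta(F)}\big(H|D(\Theta^{-1})|\big)^\gamma\,d\pi\le H^\eta\,\pi(\R^d).
\end{equation}
\end{lemma}

It is essential that $c_0$ does not depend on $H$.

\begin{proof}
Take $K,\varepsilon_*$ from Lemma \ref{lem:basic}. Let $H=2K^m$ with any integer $m\ge1$, and write $\varepsilon=c_0H^{-d}$ and $\delta=\delta_U$. Define a measure on $F$ by
\[
d\nu(x)=\delta(x)^{-d}\,\pi\big(\{y:|y-x|\le\delta(x)/2\}\big)\,dx .
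\]
If $|y-x|\le\delta(x)/2$, then $\delta(x)$ and $\delta(y)$ are comparable and $|y-x|\le\delta(y)$. So Fubini's theorem and \eqref{eq:sparse} give $\nu(F)\le C\varepsilon\,\pi(\R^d)$.

\smallskip\noindent{\em Composition.} We construct $\Phi_0=\id,\Phi_1,\dots,\Phi_m$ with $|D\Phi_i|\le K^i$ and $|\Phi_i-\id|\le\delta/500$. For $z\notin U$ the second bound gives $|\Phi_i(x)-z|\ge|x-z|/2$, so $\Phi_i(E)$ is $2^dK^{di}\varepsilon$-sparse in $U$. Let $U_i=\{\cM1_{\Phi_i(E)}>\varepsilon_*\}$. By \eqref{eq:level} and \eqref{eq:sparse},
\[
\delta_{U_i}\le C(c_0/\varepsilon_*)^{1/d}K^{i-m}\delta\le10^{-3}K^{i-m}\delta\qquad(0\le i<m)
\]
for small $c_0$. Apply Lemma \ref{lem:basic} to $\Phi_i(F)\subset\Phi_i(E)\subset U_i$, with the image under $\Phi_i$ of the measure $(K^i|(D\Phi_i)^{-1}|)^\gamma\nu$. With the resulting map $\Psi$ put $\Phi_{i+1}=\Psi\circ\Phi_i$. The displacements sum to at most $\delta/500$, as required, and all of the maps are supported in $\cN_{1/20}(F,U)$. By induction,
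\begin{equation}\label{eq:composed}
\int_F\big(K^m|(D\Phi_m)^{-1}|\big)^\gamma\,d\nu\le K^{\eta m}\nu(F).
\end{equation}
Each $\Phi_i$ is bi-Lipschitz with a constant depending on $H$. Thus $r_{\Phi_i(F),\Phi_i(E)}\circ\Phi_i\ge c(H)\,r_{F,E}$, and the chain rule gives $|D^2\Phi_m|\le C(H)/r_{F,E}$.

\smallskip\noindent{\em A random shift.} Choose a smooth $\rho$ supported in $\cN(F,U)$ with $0\le\rho\le\delta/100$, $|\nabla\rho|\le1/2$ and $|D^2\rho|\le C/\delta$, and with $\rho\ge c\delta$ on $\cN_{1/20}(F,U)$. For $a$ in the unit ball put $W_a=\id+\rho a$ and $\Theta=W_a\circ\Phi_m$. Since $r_{F,E}\le2\delta$ on $\cN(F,U)$, all of the pointwise bounds hold for every $a$.

Let $w=1_{\Phi_m(F)}\,(K^m|D(\Phi_m^{-1})|)^\gamma$. The integrand of \eqref{eq:moment}, extended by zero, is at most $4^\gamma w(W_a^{-1}y)$ at $y$. If $y'=W_a^{-1}y$ lies in $\Phi_m(F)$, then $a=(y-y')/\rho(y')$, and the Jacobian of this expression with respect to $y'$ is at most $C\delta(y')^{-d}$. Changing variables from $a$ to $y'$, and then to $x=\Phi_m^{-1}(y')$, gives
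\[
\int_{|a|\le1}w(W_a^{-1}y)\,da\le CK^{dm}\int_{F\cap\{|x-y|\le\delta(x)/2\}}w(\Phi_m(x))\,\delta(x)^{-d}\,dx .
\]
We integrate against $d\pi(y)$ and use \eqref{eq:composed}. The average over $a$ of the left side of \eqref{eq:moment} is then at most
\[
C4^\gamma K^{dm}K^{\eta m}\varepsilon\,\pi(\R^d)\le C4^\gamma c_0H^\eta\,\pi(\R^d).
\]
For small $c_0$, some $a$ satisfies \eqref{eq:moment}.
\end{proof}

\section{Equidistribution with fixed connectivity}\label{sec:equi}

\subsection{The equidistribution theorem}

\begin{theorem}[Equidistribution]\label{thm:equi}
Let $\alpha>0$ and $\gamma\ge1$, and let $\mu$ be a finite measure on $\R^d$ with $\cM\mu\le1$ outside $Q$. There is a moving mesh, with the boundary nodes fixed, such that
\begin{equation}\label{eq:equi}
\frac1N\sum_\tau(nh_\tau)^\alpha\big(nh_\tau+\kappa_\tau+N\mu(B_\tau)\big)^\gamma\le C ,
\end{equation}
and such that $h_\tau\le Ch_{\tau'}$ whenever $\tau$ and $\tau'$ meet. The constant depends only on $Q,\sigma,\alpha,\gamma$.
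\end{theorem}

To prove this result we move the mesh successively into the level sets of $\cM\mu$. A node takes part only while these sets are wide compared with the elements around it, and this prevents tangling.

\subsection{Moving the nodes}

Put $\gamma'=\alpha+2d\gamma$ and $\eta=\min(\alpha,1)/2$. Take $c_0,H,L$ from Lemma \ref{lem:efficient} for $\gamma',\eta$. Let
\[
\Lambda=C_1H^d,\qquad O_j=\{\cM\mu>\Lambda^j\}\subset Q,\qquad\delta_j=\delta_{O_j}\qquad(j\ge0).
\]
By \eqref{eq:level} and \eqref{eq:sparse} we can fix $C_1$, independently of $H$, so that $O_j$ is $c_0H^{-d}$-sparse in $O_{j-1}$ and
\begin{equation}\label{eq:shrink}
\delta_j\le\delta_{j-1}/(100H).
\end{equation}
We then fix $H$ so large that $(2^dC_1)^\gamma\le H^{\alpha/4}$. From now on constants may depend on $H$ and $L$. A further large constant $\Gamma$ is chosen in Section \ref{sec:valid}.

Choose one vertex $\xi_\tau$ of each simplex of $\cT$, using the same label $\tau$ for a simplex and its image. Start from $X_0=\id$ and $b_0=1$. For $j\ge1$ define
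\[
R_j=\Gamma\,2^jH^{-j}\,b_{j-1}^2/n,\qquad
F_j=\{x:\ R_j(y)\le\delta_j(x)\text{ for some }y\text{ with }|y-x|\le\delta_{j-1}(x)/2\}.
\]
The set $F_j$ is a compact subset of $O_j$. Call $\tau$ {\em active at stage $j$} if $X_i(\xi_\tau)\in F_i$ for all $1\le i<j$. Let $\pi_j$ be the measure which, for each such $\tau$, places a mass $b_{j-1}(X_{j-1}(\xi_\tau))^{\gamma'}$ at $X_{j-1}(\xi_\tau)$. Let $\Theta_j$ be given by Lemma \ref{lem:efficient} for $F_j\subset O_j\subset O_{j-1}$ and $\pi_j$, and set
\[
X_j=\Theta_j^{-1}\circ X_{j-1},\qquad b_j=H\,|(D\Theta_j)^{-1}|\cdot(b_{j-1}\circ\Theta_j),\qquad\beta_j=b_j\circ X_j .
\]
The function $\beta_j$ records the accumulated failure to contract by $H$ at each stage. We have $1\le\beta_{j-1}\le\beta_j\le HL\beta_{j-1}$ and
\begin{equation}\label{eq:DX}
|DX_j|\le\beta_jH^{-j},\qquad|(DX_j)^{-1}|\le H^j .
\end{equation}
By \eqref{eq:moment}, $\pi_{j+1}(\R^d)\le H^\eta\pi_j(\R^d)$. Hence
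\begin{equation}\label{eq:count}
\sum_{\tau\text{ active at stage }j}\beta_{j-1}(\xi_\tau)^{\gamma'}\le H^{\eta(j-1)}N .
\end{equation}
As $R_j\ge\Gamma H^{-j}/n$, it follows from \eqref{eq:shrink} that $F_j$ is empty for large $j$. So $X_j$ is eventually equal to a fixed diffeomorphism $X$, supported in $Q$.

\begin{lemma}\label{lem:stages}
For $j\ge1$, and with a constant $c$ independent of $\Gamma$,
\begin{enumerate}
\item[(a)] $\cN(F_{j+1},O_j)\subset F_j$;
\item[(b)] $r_{F_j,O_j}(x)\ge c\,R_j(\Theta_j(x))$ for $x\in\cN(F_j,O_{j-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x\in\cN(F_{j+1},O_j)$. Let $x'$ be a nearest point of $F_{j+1}$, and let $y$ be as in the definition of $F_{j+1}$ for $x'$. Then $\delta_j(x')\le1.1\,\delta_j(x)$ and $|y-x|\le\delta_j(x)\le\delta_{j-1}(x)/100$. Therefore $|\Theta_j(y)-x|\le\delta_{j-1}(x)/2$. Since $b_j\ge b_{j-1}\circ\Theta_j$,
\[
R_j(\Theta_j(y))\le HR_{j+1}(y)\le H\delta_{j+1}(x')\le\delta_j(x')/100\le\delta_j(x),
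\]
and so $x\in F_j$.

(b) We first show that $|\nabla\log b_j|\le2L^2/\delta_j$ almost everywhere in $O_j$. This is clear for $j=0$. The first factor of $b_j$ contributes at most $|(D\Theta_j)^{-1}||D^2\Theta_j|\le L^2/\delta_j$. By induction and \eqref{eq:shrink}, the second contributes at most $2L^2H/(0.9\,\delta_{j-1})\le L^2/\delta_j$.

It follows that $R_j$ varies by at most a constant factor on each ball $B(x,0.7\,\delta_{j-1}(x))$. Let $x\in\cN(F_j,O_{j-1})$, let $x'$ be a nearest point of $F_j$, and let $y$ be as in the definition of $F_j$ for $x'$. Both $y$ and $\Theta_j(x)$ lie in this ball. Hence
\[
r_{F_j,O_j}(x)=|x-x'|+\delta_j(x)\ge\delta_j(x')\ge R_j(y)\ge cR_j(\Theta_j(x)).\qedhere
\]
\end{proof}

\subsection{The mesh is not tangled}\label{sec:valid}

By the chain rule, at a point $\xi$,
\[
(DX_j)^{-1}D^2X_j-(DX_{j-1})^{-1}D^2X_{j-1}=(DX_j)^{-1}\,D^2(\Theta_j^{-1})\,[DX_{j-1},DX_{j-1}] .
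\]
The right side vanishes unless $x=X_j(\xi)$ lies in $\cN(F_j,O_{j-1})$. In that case $R_j(\Theta_j(x))=\Gamma2^jH^{-j}\beta_{j-1}(\xi)^2/n$. By \eqref{eq:DX} and Lemma \ref{lem:stages}(b), the norm of the right side is then at most
\[
H^j\,\frac{L^4}{r_{F_j,O_j}(x)}\,\beta_{j-1}(\xi)^2H^{2-2j}\le\frac{Cn}{2^j\Gamma}.
\]
Summing over $j$ gives $|(DX)^{-1}D^2X|\le Cn/\Gamma$ on $\R^d$, with $C$ independent of $\Gamma$. By Gronwall's inequality, $DX(\xi_0)^{-1}DX(\xi)=I+O(1/\Gamma)$ whenever $|\xi-\xi_0|\le3\sigma/n$.

Let $\tilde X$ be the piecewise affine interpolant of $X$ on $\cT$, extended by the identity outside $Q$. Since $\cT$ is quasi-uniform,
\begin{equation}\label{eq:affine}
D\tilde X=DX(\xi_0)\big(I+O(1/\Gamma)\big)\quad\text{almost everywhere in }B(\xi_0,\sigma/n).
\end{equation}
We fix $\Gamma$ so that the error term has norm at most $1/2$. Then $\tilde X$ is locally injective, and so it is a local homeomorphism by invariance of domain. It is the identity outside $Q$. Hence it is a homeomorphism of $\R^d$, and of $\overline Q$, and it defines a moving mesh.

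By \eqref{eq:affine}, the image of any simplex containing $\xi_0$ has diameter comparable to $|DX(\xi_0)|/n$, and aspect ratio at most $C|DX(\xi_0)||DX(\xi_0)^{-1}|$. In particular, elements which meet have comparable diameters.

\subsection{Counting the elements}

Fix $\tau$ and write $\xi=\xi_\tau$. Let $j$ be the first index with $x=X_j(\xi)\notin F_j$, so that $\tau$ is active at stage $j$. Put $\beta=\beta_{j-1}(\xi)$. By Lemma \ref{lem:stages}(a), all later maps are supported in the closed set $F_j$. So $X=X_j$ near $\xi$, and \eqref{eq:DX} gives
\[
nh_\tau\le C\beta H^{-j},\qquad\kappa_\tau\le C\beta .
\]
As $x\notin F_j$ and $|\Theta_j(x)-x|\le\delta_{j-1}(x)/2$, we have
\[
\delta_j(x)<R:=R_j(\Theta_j(x))=\Gamma2^jH^{-j}\beta^2/n .
\]
The point $x$ is a vertex of $\tau$, and $h_\tau\le CR$. Hence $B_\tau$ lies in a ball of radius $CR$ centred outside $O_j$. It follows that
\[
N\mu(B_\tau)\le CN\Lambda^jR^d\le C(2^dC_1)^j\beta^{2d}.
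\]
The term of $\tau$ in \eqref{eq:equi} is therefore at most $CH^{-\alpha j}(2^dC_1)^{\gamma j}\beta^{\gamma'}\le CH^{-3\alpha j/4}\beta^{\gamma'}$. By \eqref{eq:count} the sum of all terms is at most $CN\sum_jH^{-\alpha j/4}$. This proves Theorem \ref{thm:equi}. \qed

\section{Convergence of the FKS}\label{sec:rate}

\begin{theorem}[Optimal order]\label{thm:rate}
Let $\Omega$ be a Lipschitz domain with $\overline\Omega\subset Q$, and assume \eqref{eq:range}. For every quasi-uniform $\cT$,
\[
cN^{-(s-k)/d}\le\sup_{\|u\|_{Y(\Omega)}\le1}\ \inf_{v\in\Sigma(\cT)}\|u-v\|_{W^{k,p}(\Omega)}\le CN^{-(s-k)/d}.
\]
The lower bound remains true if $v$ may use any triangulation with $N$ elements. For any prescribed $\gamma_0\ge1$, and with $C$ depending on $\gamma_0$, the upper bound is attained on a moving mesh with fixed boundary nodes and
\[
\sum_\tau|\tau|\,\kappa_\tau^{\gamma_0}\le C .
\]
If $s>d/q$, it is attained by the interpolating FKS of an extension of $u$.
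\end{theorem}

\subsection{The upper bound}

Extend $u$ to $\R^d$ with support in a fixed compact subset of $Q$. Its measure $\mu$ has bounded mass, and bounded density at a fixed distance from this subset. So, after multiplying $u$ by a fixed constant, $\cM\mu\le1$ outside $Q$. Put
\begin{equation}\label{eq:alpha}
\alpha_0=(s-k)p+d-dp/q ,
\end{equation}
which is positive by \eqref{eq:range}. Take the mesh of Theorem \ref{thm:equi} with $\alpha=\min(\alpha_0,d)$ and $\gamma=\alpha_0+kp+p/q+d+\gamma_0$. Since $|\tau|\le(nh_\tau)^d/N$ and $\kappa_\tau\ge1$, the bound on the aspect ratios follows from \eqref{eq:equi}.

For each Lagrange node $z$ of degree $\ell$, let $B_z$ be the ball about $z$ of radius $\min_{\tau\ni z}h_\tau$. Define $v$ by its nodal values $v(z)=u_{B_z}(z)$. If $z\in\tau$, then $B_z\subset B_\tau$ and the two radii are comparable. By \eqref{eq:local} and the equivalence of norms on polynomials,
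\[
|v(z)-u_{B_\tau}(z)|\le Ch_\tau^{-d/p}\|u_{B_z}-u_{B_\tau}\|_{L^p(B_z)}\le Ch_\tau^{s-d/q}\mu(B_\tau)^{1/q}.
\]
If $s>d/q$, the final bound also holds with $v(z)=u(z)$. The Lagrange basis functions on $\tau$ are bounded, and their gradients are at most $C\kappa_\tau/h_\tau$. Using \eqref{eq:local} again,
\[
\|u-v\|^p_{W^{k,p}(\tau)}\le C\kappa_\tau^{kp}h_\tau^{\alpha_0}\mu(B_\tau)^{p/q}
=\frac{Cn^{-(s-k)p}}{N}\,(nh_\tau)^{\alpha_0}\kappa_\tau^{kp}\big(N\mu(B_\tau)\big)^{p/q}.
\]
Summing over $\tau$ and applying \eqref{eq:equi} gives the upper bound.

\subsection{The lower bound}

Let $\psi(x)=\sum_{i=1}^d3^i\cos x_i$. It is not constant on any line, because $3^i$ exceeds the sum of the smaller amplitudes. Being bounded and analytic, it is therefore not a polynomial on any segment. By periodicity and compactness there is $c>0$ such that, on every segment of length $1/2$ and for every polynomial $f$ of degree at most $\ell$, the mean of $|\partial^k(\psi-f)|^p$ is at least $c$. Here $\partial$ is the derivative along the segment. By subdivision the same holds, with $c/2$, on all longer segments.

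Put $u=m^{-s}\psi(m\,\cdot)$ with $m=C_2n$, so that $\|u\|_{Y(\Omega)}\le C$. Fix a cube $\Omega'\subset\Omega$, and consider the convex sets $G=\tau\cap\Omega'$ for a triangulation with $N$ elements. For large $C_2$, those of diameter less than $1/m$ cover at most half of $\Omega'$. In any other $G$ choose points $a,b$ with $|a-b|\ge1/m$. The set $(a+G)/2$ has volume $2^{-d}|G|$, and it is covered by chords of $G$ parallel to $b-a$ of length at least $1/(2m)$. Integrating over these chords gives $\|D^k(u-v)\|_{L^p(G)}^p\ge cm^{(k-s)p}|G|$. Summing over $G$ completes the proof of Theorem \ref{thm:rate}. \qed

\section{Fitted meshes and the critical line}\label{sec:limits}

In this section $k=1$, $1\le q\le p<\infty$, and $s$ is an integer with $2\le s\le\ell+1$.

\subsection{Meshes fitted to the boundary}

Let $Q=(0,1)^d$, and let $\cT$ be the Kuhn triangulation of the uniform grid with $n^d$ cubes. Here we take $n$ to be an integer, so that $N=d!\,n^d$. A moving mesh is {\em fitted} if its homeomorphism maps each face of $Q$, of every dimension, onto itself. Boundary nodes may thus slide within their faces. We write $\Sigma_{\rm fit}(\cT)$ for the corresponding FKS.

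\begin{theorem}[Fitted meshes]\label{thm:fitted}
If $p>d-1$ and $s-1>d(1/q-1/p)$, then
\[
\sup_{\|u\|_{W^{s,q}(Q)}\le1}\ \inf_{v\in\Sigma_{\rm fit}(\cT)}\|u-v\|_{W^{1,p}(Q)}\ \asymp\ n^{-(s-1)+(d-1)(1/q-1/p)} .
\]
The order is attained by tensor product meshes.
\end{theorem}

\begin{proof}
{\em Lower bound.} Take a smooth $\psi$ supported in $(0,1)\times(-1,1)^{d-1}$ which does not vanish identically on the $x_1$-axis. With $m=2n$ put
\[
u(x)=m^{-s+(d-1)/q}\sum_{a=0}^{m-1}\psi(mx-ae_1),
\]
so that $\|u\|_{W^{s,q}(Q)}\le C$. The edge of $Q$ on the $x_1$-axis consists of $n$ mesh edges. So for at least $n$ of the cubes $(ae_1+[0,1]^d)/m$, the function $v$ is a single polynomial along the part of this edge in the cube. For $p>d-1$ the trace and Poincar\'e inequalities give $\inf_{b\in\R}\|f-b\|_{L^p(\text{edge})}\le C\|\nabla f\|_{L^p([0,1]^d)}$. The function $\psi$ is not a polynomial on the edge. After scaling, each of these cubes therefore contributes at least $cm^{p-d}m^{-sp+(d-1)p/q}$ to $\|\nabla(u-v)\|_{L^p}^p$. Summing gives the lower bound.

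\smallskip\noindent{\em Upper bound.} Extend $u$, normalise its measure $\mu$ to have mass at most $1$, and let $\mu_i$ be the marginal in the $i$th coordinate. With $\alpha_0$ as in \eqref{eq:alpha}, put $\eta=\alpha_0q/p$ and $m=n/C_3$, where $C_3$ is large. Define
\[
t_i(y)=\max\big\{t\le1/m:\ (mt)^\eta\,m\,\mu_i\big((y-t,y+t)\big)\le1\big\}.
\]
This function is positive and $1$-Lipschitz. By Fubini's theorem, $\{t_i<2^{-j}/m\}$ has measure at most $2\cdot2^{-j(1+\eta)}$ for $j\ge0$. Hence $\int_0^1dy/t_i\le Cm$. We place the knots in the $i$th coordinate so as to equidistribute $1/t_i$ over $n$ intervals. Each cell of the tensor product mesh then has diameter at most $Ct(x)/C_3$ for every $x$ in it, where $t(x)=\max_it_i(x_i)$. Moreover,
\begin{equation}\label{eq:tensor}
\mu(B(x,t(x)))\le m^{-1}(mt(x))^{-\eta}.
\end{equation}

Let $\Pi$ be Lagrange interpolation on this mesh. We claim that $|\partial_i\Pi f|\le C\sup|\partial_if|$ on each cell, whatever its aspect ratio. By scaling the axes it suffices to consider the unit cube. Let $g$ be obtained from $f$ by setting $x_i=0$. Deleting the $i$th coordinate maps the Lagrange nodes of a Kuhn simplex onto those of a Kuhn simplex of dimension $d-1$, so $\Pi g$ does not depend on $x_i$. Since $|f-g|\le\sup|\partial_if|$, the claim follows.

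Take a Whitney partition of unity $\{\chi_a\}$ subordinate to balls $B_a=B(x_a,t(x_a)/100)$, such that the balls $B_a^*=B(x_a,t(x_a)/2)$ have bounded overlap. Put $\tilde u=\sum_a\chi_au_{B_a^*}$ and $v=\Pi\tilde u$. For large $C_3$, the cells meeting $B_b$ lie in the doubled ball $2B_b$. By \eqref{eq:local}, on $2B_b$ we have
\[
|\tilde u-u_{B_b^*}|+t(x_b)\,|\nabla(\tilde u-u_{B_b^*})|\le Ct(x_b)^{s-d/q}\sum_{a:\,B_a\cap2B_b\ne\emptyset}\mu(B_a^*)^{1/q}.
\]
Write $u-v=(u-u_{B_b^*})-\Pi(\tilde u-u_{B_b^*})$ on $B_b\cap Q$. The claim, \eqref{eq:local} and \eqref{eq:tensor} give
\[
\|u-v\|_{W^{1,p}(Q)}^p\le C\sum_at(x_a)^{\alpha_0}\mu(B_a^*)^{p/q}\le Cm^{-\alpha_0+1-p/q}\sum_a\mu(B_a^*)\le Cn^{-\alpha_0+1-p/q},
\]
which is the stated order.
\end{proof}

For example, take $d=2$, linear elements, the energy norm and $u\in W^{2,q}$ with $1<q<2$. Fitted meshes have worst case order $N^{-3/4+1/(2q)}$. Allowing the knots to leave the domain restores the optimal order $N^{-1/2}$.

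\subsection{The critical line}

\begin{theorem}[Critical line]\label{thm:critical}
Let $\Omega$, $Q$ and $\cT$ be as in Theorem \ref{thm:rate}. If $p>d$ and $s-1=d(1/q-1/p)$, then
\[
\sup_{\|u\|_{W^{s,q}(\Omega)}\le1}\ \inf_{v\in\Sigma(\cT)}\|u-v\|_{W^{1,p}(\Omega)}\ge cN^{-(s-1)/d^2}.
\]
\end{theorem}

\begin{proof}
We may suppose that $B(0,t_0)\subset\Omega$. Let $\psi$ be smooth, supported in $\{2<|x|<3\}$, and equal to $1$ on $\{|x|=5/2\}$. Put
\[
t_i=4^{-i}t_0,\qquad u=\sum_{i=1}^Mt_i^{1-d/p}\psi(\cdot/t_i),
\]
so that $\|u\|_{W^{s,q}}\le CM^{1/q}$. A straight segment meets at most $Cn$ simplices of $\cT$. So in any moving mesh the origin is joined to $\partial Q$ by a polygonal path with at most $Cn$ segments, each lying in a single element. Take $M$ to be a sufficiently large multiple of $\lceil n\rceil$. Then at least $M/2$ of the disjoint annuli $\{t_i<|x|<4t_i\}$ contain no vertex of the path. Each of these is crossed by a segment on which $v$ is a polynomial.

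After rescaling by $t_i$, the segment has length at most $5$. On it $\psi$ vanishes on a piece of length $1$, and also takes the value $1$. Its uniform distance from the polynomials of degree $\ell$ is therefore at least $c$. By Morrey's inequality on the annulus, and scale invariance, $\|\nabla(u-v)\|_{L^p}\ge c$ on each of these annuli. Hence the error relative to $\|u\|_{W^{s,q}}$ is at least $cM^{1/p-1/q}=cM^{-(s-1)/d}$, and $M\le CN^{1/d}$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that fixing the connectivity of a mesh costs only a constant factor on Sobolev and Besov balls above the embedding line, in $L^p$ and $W^{1,p}$ with $p<\infty$, provided that the mesh extends beyond the domain. The accuracy which equidistribution delivers in one dimension \cite{AABDK} is thus available in every dimension. The mesh which achieves it is built from Monge--Amp\`ere equidistribution together with folding. In $W^{1,p}$, fixed connectivity has a real cost for fitted grids when $p>\max(q,d-1)$, and on the critical line when $p>d$.

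Our results concern the existence of good meshes. The constants are large, and we do not show that any training method finds these meshes. Further questions include (i) the exact order for $p=\infty$, (ii) whether the aspect ratios can be bounded uniformly rather than on average, and (iii) the exact order for fitted meshes in $L^p$, and in $W^{1,p}$ with $p\le d-1$.

\end{document}
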